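\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Population Level Activity in Unstructured Random Neural Networks Can Oscillate and Be Chaotic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The large $N$ equations for a continuous-time neural network with independent centered Gaussian couplings are usually solved under the hypothesis that the correlation function becomes stationary. We prove that this hypothesis can fail. Given any continuous interval map, we construct an increasing activation function arbitrarily $\mathcal C^2$-close to $\tanh$, and connectivity-dependent initial conditions, for which the limiting population variance oscillates forever. Its successive peak heights follow the given map, up to an arbitrarily small error at each step. The oscillations are slow and of small amplitude. They persist under small noise and small changes of the activation. In particular the correlation equations can be chaotic, and with positive noise their prediction can fail at times of order $\log N$. The method is to reduce them to a nonlocal heat equation with a triple zero eigenvalue.
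\end{abstract}

\section{Introduction}

We study the long-time behavior of the random neural network of Sompolinsky, Crisanti and Sommers \cite{SCS}: for $j\in I_N=\{1,\dots,N\}$,
\begin{equation}\label{net}
dz^j_t=\Big(-z^j_t+N^{-1/2}\sum_{l\in I_N}J^{jl}\lambda(z^l_t)\Big)dt+\sigma\,dW^j_t .
\end{equation}
Here the $J^{jl}$ are independent standard Gaussians, the $W^j$ are independent Brownian motions, $\sigma\ge0$ is constant, and $\lambda$ is the activation function. Our observable is the population variance
\[
q^N(t)=N^{-1}\sum_{j\in I_N}(z^j_t)^2 .
\]
(The population mean vanishes in the limit.) This is the standard model of irregular activity in recurrent circuits. In the usual picture each neuron may be chaotic, but averages over the population settle to constants.

As $N\to\infty$, a single neuron becomes a Gaussian process whose covariance solves closed `correlation equations'. The physics literature analyzes these at large times by assuming that the covariance depends only on the time lag, which turns them into an ordinary differential equation \cite{SCS,KS,CS,SGH}. Recent work on finer quantities, such as the Lyapunov spectrum \cite{Clark}, builds on the same stationary solution. Two questions arise. Must the population statistics become stationary? And do the correlation equations remain accurate at times that diverge with $N$? The second question is raised by MacLaurin, Silverstein and Vilanova \cite{MSV}, and it motivates their study of initial conditions that depend on the connectivity.

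The rigorous theory starts with Ben Arous and Guionnet \cite{BAG,Gui}. It has been extended to non-Gaussian couplings \cite{DLZ} and to connectivity-dependent initial conditions \cite{MSV} (see \cite{DS} for spherical spin glasses). Arnese and Hu \cite{AH} recently obtained rates of convergence. These results concern a fixed time horizon. Collective oscillations and collective chaos are known to occur once structure is added, for example excitatory and inhibitory populations \cite{HT,MCAM} or a low-rank component in the connectivity \cite{MO,LS}. We know of no earlier example for \eqref{net}, which has one population, centered independent couplings, no delay and no input.

We show that both questions have a negative answer in general. For suitably constructed increasing activations near $\tanh$, and suitable connectivity-dependent initial conditions:
\begin{itemize}
\item The limiting variance oscillates for all time. Its peak-to-peak map can approximate any continuous interval map (Theorem \ref{main}).
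\item More generally, the rescaled variance can follow any equation $Y'''+\alpha Y''+\beta Y'=H(Y)$, with small local errors, for as long as it stays in a prescribed bounded region of phase space (Theorem \ref{jerk}).
\item Every infinite sequence of high and low peaks can occur within a one-parameter family of initial conditions. If $\sigma>0$, the law of large numbers then fails to hold uniformly over this family up to time $C\log N$ (Corollary \ref{chaos}).
\end{itemize}
These are existence results. The activations are not odd, and the oscillations are slow and small. We make no claim about $\tanh$ itself, or about connectivity-independent initial conditions.

The proof borrows several ideas. Complicated dynamics in scalar nonlocal parabolic equations were constructed by Fiedler and Pol\'a\v cik \cite{FP}. The passage from a triple zero eigenvalue to a chaotic third-order equation goes back to \cite{ACST}, and our return map is a grazing construction in the spirit of \cite{Nord}. The $\operatorname{sech}^2$ covariance profile that we perturb is familiar from the onset of chaos \cite{KS}. The main difficulty here is that the nonlinearity is not freely available: it has to be the Gaussian covariance of one scalar function.

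\textit{Notation:} An activation is a bounded $\mathcal C^1$ function with bounded derivative. We write $\mathcal J_N=N^{-1/2}(J^{jl})$. The supremum norm is $\norm{\cdot}$, the $L^2$ norm of a random variable is $\norm{\cdot}_2$, and the Euclidean norm is $|\cdot|$. The space of even, bounded, uniformly continuous functions on $\R$ is $\mathcal X$. The constant $C$ may change from line to line.

\section{Outline of Model and Main Results}

\subsection{Assumptions on the Initial Conditions}

Let $\boldsymbol\xi^0,\boldsymbol\xi^1$ be standard Gaussian vectors in $\R^N$, independent of each other and of $(J,W)$. For real polynomials $P_i(x)=\sum_m c_{i,m}x^m$ that do not depend on $N$, and for $a\in[0,1]$, we take
\begin{equation}\label{init}
\mathbf z_0=\sqrt{1-a}\,P_0(\mathcal J_N)\boldsymbol\xi^0+\sqrt a\,P_1(\mathcal J_N)\boldsymbol\xi^1 .
\end{equation}
Put $u_n=\sum_m\{(1-a)c_{0,m}c_{0,m+n}+a\,c_{1,m}c_{1,m+n}\}$. The following finite-time limit is of a standard kind, and is proved in the Appendix.

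\begin{lemma}\label{lln}
There is a centered Gaussian process $(z_t)$, with covariance $\Gamma(t,t')$ continuous in $(a,t,t')$, such that $q^N(t)\to q_a(t):=\Gamma(t,t)$ in probability, uniformly on bounded time intervals. It satisfies the correlation equations
\begin{align}
\Gamma(t,t')={}&e^{-t}\Gamma(0,t')+e^{-t'}\Gamma(t,0)-e^{-t-t'}\Gamma(0,0)+\tfrac{\sigma^2}{2}\big(e^{-|t-t'|}-e^{-t-t'}\big)\nonumber\\
&+\int_0^t\!\!\int_0^{t'}e^{-t_1-t_2}\,\E[\lambda(z_{t-t_1})\lambda(z_{t'-t_2})]\,dt_2\,dt_1,\label{corr}\\
\Gamma(0,t)={}&e^{-t}\sum_{n\ge0}u_n\frac{\Theta_t^n}{n!},\qquad \Theta_t=\int_0^t\E[\lambda'(z_{t_1})]\,dt_1.\label{edge}
\end{align}
\end{lemma}

\subsection{Main Result}

For $\rho>0$, a \emph{$\rho$-design} consists of polynomials $P_0,P_1$, constants $\sigma_0,\bar q,\Delta>0$ and $\tau\ge1$, and a smooth strictly increasing function $\lambda_*$ such that
\begin{equation}\label{near}
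\lambda_*=\tanh\text{ outside }[-\rho,\rho],\qquad \norm{\lambda_*-\tanh}_{\mathcal C^2}\le\rho .
\end{equation}
A pair $(\lambda,\sigma)$ is \emph{admissible} if $\norm{\lambda-\lambda_*}_{\mathcal C^1}\le\sigma_0$ and $0\le\sigma\le\sigma_0$. The rescaled variance is
\[
Q_a(s)=\big(q_a(\tau s)-\bar q\big)/\Delta .
\]

\begin{theorem}\label{main}
Let $f:\R\to[0,1]$ be continuous and let $\rho>0$. There is a $\rho$-design with the following property. For every admissible pair there are continuous functions $0=s_0(a)<s_1(a)<\cdots$ on $[0,1]$ such that, for all $a$ and all $n\ge0$:
\begin{enumerate}
\item[(i)] $|s_{n+1}-s_n-2\pi|\le\rho$, and $Q_a\le-1$ on the first and last thirds of $[s_n,s_{n+1}]$;
\item[(ii)] the peaks $m_n(a)=\max_{[s_n,s_{n+1}]}Q_a$ satisfy
\[
|m_0(a)-a|\le\rho,\qquad |m_{n+1}(a)-f(m_n(a))|\le\rho .
\]
\end{enumerate}
In particular, if $\rho<1$ then $q_a(t)$ has no limit as $t\to\infty$.
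\end{theorem}

This follows from a more general statement. For $\alpha,\beta\in\R$ and continuous $H:\R\to\R$, define a vector field on $\R^3$ by
\[
\mathbf B(Y_0,Y_1,Y_2)=\big(Y_1-\alpha Y_0,\;Y_2-\beta Y_0,\;H(Y_0)\big).
\]
The system $\mathbf Y'=\mathbf B(\mathbf Y)$ is equivalent to $Y'''+\alpha Y''+\beta Y'=H(Y)$ with $Y=Y_0$. The vector $(Y,Y',Y'')$ is an invertible linear function of $\mathbf Y$.

\begin{theorem}\label{jerk}
Fix $\alpha,\beta,H$, constants $R,S,\rho>0$, and points $\mathbf Y^0,\mathbf Y^1$ of norm at most $R$. Put $\mathbf Y^a=(1-a)\mathbf Y^0+a\mathbf Y^1$. There is a $\rho$-design with the following property. For every admissible pair there is a continuous map $(a,s)\mapsto\mathbf Y_a(s)\in\R^3$, with $\mathbf Y_a(0)=\mathbf Y^a$, such that whenever $|\mathbf Y_a|\le R$ on $[0,s]$,
\begin{equation}\label{pseudo}
|Q_a(s)-Y_{a,0}(s)|\le\rho,\qquad
\sup_{(s-S)_+\le s'\le s}\Big|\mathbf Y_a(s)-\mathbf Y_a(s')-\int_{s'}^s\mathbf B(\mathbf Y_a)\Big|\le\rho .
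\end{equation}
\end{theorem}

There is no upper bound on $s$ in \eqref{pseudo}.

\begin{remark}
The variance recursion of the discrete-time network, $q\mapsto\Psi(q)=\sigma^2+\E[\lambda(\sqrt qZ)^2]$ with $Z$ standard Gaussian, admits no such behavior. Writing out the Gaussian density shows that $\sqrt q\,\Psi(q)$ is nondecreasing, and positive for $q>0$ unless $\Psi\equiv0$. This excludes cycles of period two, so every orbit converges by Coppel's theorem \cite{Cop}.
\end{remark}

\subsection{An Example with Chaotic Population Activity}

Choose $f$ with $f(0.1)=f(0.9)=0$ and $f(0.4)=f(0.6)=1$, and take $\rho=1/20$. Let $\mathcal I_0=[0.1,0.4]$ and $\mathcal I_1=[0.6,0.9]$. Fix an admissible pair for the design of Theorem \ref{main}, and write $\mathbb P_a$ for the law of \eqref{net}--\eqref{init}.

\begin{corollary}\label{chaos}
(i) For every binary sequence $(i_n)_{n\ge0}$ there is an $a\in[0,1]$ such that $m_n(a)\in\mathcal I_{i_n}$ for all $n$.

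(ii) If $\sigma>0$, there is a constant $C$ such that
\[
\liminf_{N\to\infty}\ \sup_{a\in[0,1]}\ \sup_{t\le C\log N}\mathbb P_a\big(|q^N(t)-q_a(t)|\ge\Delta/10\big)\ge\tfrac12 .
\]
\end{corollary}

\begin{proof}
(i) Each $m_n$ is continuous, and the range of $m_0$ contains $[0.05,0.95]$. Suppose that $m_n$ maps a closed interval onto $\mathcal I_{i_n}$. On that interval $m_{n+1}$ takes a value at most $0.05$ and a value at least $0.95$, so it maps a closed subinterval onto $\mathcal I_{i_{n+1}}$. Take $a$ in the intersection of these nested intervals.

(ii) Let $n=\lceil2\log_2N\rceil$. By (i), there are $a,a'$ with $|a-a'|\le2N^{-2}$ that realize different words of length $n$. We claim that $|Q_a-Q_{a'}|\ge1/5$ at one of the first $n$ peak times of $Q_a$ or of $Q_{a'}$.

Suppose not. Then each of these peak times of $Q_a$ lies in the middle third of a cycle of $Q_{a'}$. Put $L_\pm=2\pi\pm\rho$. Two times in middle thirds are at distance at most $L_+/3$ if they belong to the same cycle, between $2L_-/3$ and $4L_+/3$ if the cycles are consecutive, and at least $5L_-/3$ otherwise. These ranges are disjoint. The first peak occurs by time $2L_+/3$, so by induction the $j$th peak of $Q_a$ lies in the $j$th cycle of $Q_{a'}$. The same holds with $a,a'$ exchanged. Hence $|m_j(a)-m_j(a')|<1/5$ for all $j<n$, a contradiction.

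Thus $|q_a(t)-q_{a'}(t)|\ge\Delta/5$ at some $t\in[1,C\log N]$. Condition on $(J,\boldsymbol\xi^0,\boldsymbol\xi^1)$, and let $\mathbf d$ be the initial state for $a'$ minus that for $a$. With probability tending to one, $\mathcal J_N$ has operator norm at most $3$ and $|\mathbf d|^2\le CN|a-a'|\le C/N$. The process $\mathbf z_t+(1-t)_+\mathbf d$ starts from the second initial state and agrees with $\mathbf z_t$ after time $1$. It solves \eqref{net} with an extra drift of norm at most $C|\mathbf d|$ on $[0,1]$. By Girsanov's theorem and Pinsker's inequality, the laws of $q^N(t)$ under $\mathbb P_a$ and $\mathbb P_{a'}$ differ by $o(1)$ in total variation. So one of the two predictions is wrong by $\Delta/10$ with probability at least $1/2-o(1)$.
\end{proof}

\section{Proof Outline}

If $\lambda(x)=x$ and $\sigma=0$, then \eqref{corr} is the telegraph equation $(\partial_t\partial_{t'}+\partial_t+\partial_{t'})\Gamma=0$. For a nearly linear activation, in the variables $T=\epsilon t$ and $x=\sqrt\epsilon(t-t')$, we obtain the nonlocal heat equation
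\begin{equation}\label{pde}
\partial_Tv=\partial_x^2v+F\big(v,v(T,0)\big),
\end{equation}
in which $v(T,0)$ represents the variance. The proof has four steps. We (i) find a class of functions $F$ that come from activations, (ii) find an equilibrium in this class with a triple zero eigenvalue and no unstable spectrum, (iii) justify \eqref{pde} near that equilibrium on all time windows, and (iv) choose $H$ to obtain the desired return map.

\subsection{Reaction Terms that Come from Activations}

Let $h$ be a polynomial, and let $b,A_1,A_2>0$, $0<K_1<1<K_2$ and $|\theta_1|,|\theta_2|<1$. Writing $\bar y=(y+y')/2$, define
\begin{align}
F(v,y)&=h(y)-bv+\sum_{i=1}^2A_ie^{K_i(v+\theta_iy)},\label{class}\\
\bar F(v,y,y')&=\frac{h(y)+h(y')}2-bv+\sum_{i=1}^2A_ie^{K_i(v+\theta_i\bar y)}\cos\Big(\tfrac12K_i\sqrt{1-\theta_i^2}\,(y-y')\Big).\nonumber
\end{align}
For an integer $k\ge2$, let $\mathcal O_k$ be the set of $(v,y,y')$ with $|y|,|y'|\le1/K_2$ for which there is a centered Gaussian pair with
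\[
\E Z^2=1+y/k,\qquad \E Z'^2=1+y'/k,\qquad \E ZZ'=1+v/k .
\]

\begin{lemma}\label{realize}
Fix $F$ as in \eqref{class} and $\rho>0$. For all large $k$ there are $\epsilon=\epsilon_k\in(0,e^{-k}]$, $r=r_k\in(0,1)$, and a smooth strictly increasing $\lambda_{*,k}$ satisfying \eqref{near}, with the following property. For any $\lambda$ with $\norm{\lambda-\lambda_{*,k}}_{\mathcal C^1}\le r\epsilon^2$, put $\lambda_k(x)=\lambda(rx)/r$ and
\[
F_k(v,y,y')=\frac k\epsilon\big(\E[\lambda_k(Z)\lambda_k(Z')]-\E ZZ'\big).
\]
Then as $k\to\infty$, uniformly in $\lambda$ and over $\mathcal O_k$:
\begin{enumerate}
\item[(i)] $F_k=\bar F+o(1)$ for $v$ in any bounded set;
\item[(ii)] $-C\le\partial_vF_k(v,y,y')\le\partial_vF(v,\bar y)+o(1)$;
\item[(iii)] $1-b\epsilon\le\E\lambda_k'(Z)\le1$ and $\norm{\lambda_k(Z)-Z}_2\le\epsilon^{1/4}$.
\end{enumerate}
\end{lemma}

\subsection{An Equilibrium with a Triple Zero Eigenvalue}

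For $K>1$, $\gamma\in\R$ and $\theta=(\theta_0,\theta_1,\theta_2)\in\R\times(-1,1)^2$, the function
\begin{multline*}
F^\theta(v,y)=\gamma-4K^2+\big(\theta_0-(4K-3)\theta_1\big)y-(4K-2)v\\
+4K^2e^{(v+\theta_1y)/K}+\sqrt{\tfrac{3}{4\pi K}}\;e^{K(v+\theta_2y)}
\end{multline*}
has the form \eqref{class}. The function $\Phi(v)=F^\theta(v,0)$ does not depend on $\theta$. Let $V$ solve
\[
V''+\Phi(V)=0,\qquad V(0)=V'(0)=0 .
\]
This is an equilibrium of \eqref{pde} with $F=F^\theta$. Put
\[
g_0=1,\qquad g_1=3+4K(e^{V/K}-1),\qquad g_2=\sqrt{\tfrac{3K}{4\pi}}\;e^{KV}.
\]
Then $\Phi'(V)=-1+g_1+g_2$, and the linearization about $V$ is the operator on $\mathcal X$ given by
\[
\mathcal A_\theta w=w''+\Phi'(V)w+w(0)\sum_{i=0}^2\theta_ig_i .
\]

\begin{lemma}\label{triple}
There are $K$, $\gamma$ and $\theta^*\in\R\times(-1,1)^2$ such that the following hold, with $\mathcal A=\mathcal A_{\theta^*}$.
\begin{enumerate}
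\item[(i)] $V$ is strictly decreasing on $[0,\infty)$, and converges exponentially fast to a limit $v_\infty$ with $\Phi'(v_\infty)<-3/4$.
\item[(ii)] $\mathcal A$ has a spectral projection $\Pi$ of rank three, with $\mathcal A^3\Pi=0$ and $\|e^{T\mathcal A}(1-\Pi)\|\le Ce^{-T/8}$.
\item[(iii)] For $j=0,1,2$, the functional $\ell_j(w)=(\mathcal A^j\Pi w)(0)$ equals $\int_0^\infty\omega_jw\,dx$, where $|\omega_j(x)|\le Ce^{-x/2}$. The matrix $(\ell_j(g_i))$ is invertible, and $\ell_2(g_0)\ne0$.
\end{enumerate}
\end{lemma}

From now on $K,\gamma,\theta^*$ are fixed. To use $V$ as a covariance we need the following fact.

\begin{lemma}\label{fourier}
The Fourier transform of $V-v_\infty$ is strictly positive on $\R$.
\end{lemma}

\subsection{The Diffusive Limit}\label{setup}

Fix the data of Theorem \ref{jerk}. By uniform approximation on $[-R,R]$, and after decreasing $\rho$, we may assume that $H$ is a polynomial. We choose a small $\varsigma$, then a small $\eta$, and finally a large $k$. Put $\delta=\eta^4$.

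\emph{The activation.} By Lemma \ref{triple}(iii) there is a $\theta=\theta^*+O(\eta)$ such that $g=\sum_i(\theta_i-\theta_i^*)g_i$ satisfies
\begin{equation}\label{unfold}
\ell_0(g)=-\alpha\eta,\qquad \ell_1(g)=-\beta\eta^2,\qquad \ell_2(g)=0 .
\end{equation}
We apply Lemma \ref{realize} to
\[
F(v,y)=F^\theta(v,y)+\delta\eta^3H(y/\delta)/\ell_2(g_0),
\]
and set $\lambda_*=\lambda_{*,k}$, $\sigma_0=r\epsilon^2$, $\bar q=r^2$, $\Delta=r^2\delta/k$ and $\tau=1/(\epsilon\eta)$. From here on we replace $z$ by $z/r$. The activation is then $\lambda_k$, and the noise intensity is at most $\epsilon^2$.

\emph{The initial condition.} Let $\varphi_0,\varphi_1,\varphi_2$ be the basis of the range of $\Pi$ dual to the $\ell_j$. This range is spanned by the $\Pi g_i$. The semigroup, and hence $\Pi$, preserves the closed subspace of functions that have a limit at infinity. So each $\varphi_j$ has such a limit. It can therefore be approximated uniformly by a constant plus an even function whose Fourier transform is smooth and compactly supported. Choose approximations $\tilde\varphi_j$ of this kind with $\norm{\tilde\varphi_j-\varphi_j}\le\varsigma$. Recombining them by a matrix close to the identity, we may also require that $\ell_i(\tilde\varphi_j)=\ell_i(\varphi_j)$ for all $i,j$. Put
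\[
v^a=V+\delta\sum_{j=0}^2\eta^jY^a_j\tilde\varphi_j,\qquad
u_n=\big(1+v^a(\sqrt\epsilon\,n)/k\big)(1-\epsilon|n|)_+ .
\]
By Lemma \ref{fourier}, $v^a$ is a constant plus a positive definite function once $\eta$ is small. For large $k$ the sequence $(u_n)$ is therefore positive definite. It is also finitely supported and affine in $a$. The Fej\'er--Riesz theorem, applied at $a=0$ and $a=1$, gives real polynomials that produce it. Multiplied by $r$, these are the polynomials $P_0,P_1$ of the design.

\emph{The rescaled covariance.} For $p=(t,t')$, write
\begin{gather*}
x(p)=\sqrt\epsilon\,|t-t'|,\qquad T(p)=\epsilon\max(t,t'),\qquad v(p)=k(\Gamma(p)-1),\\
w(p)=v(p)-V(x(p)),\qquad F_k(p)=F_k\big(v(t,t'),v(t,t),v(t',t')\big).
\end{gather*}
Let $w_k(T,x)$ be $w$ expressed in the coordinates $(T,x)$. For $x>T/\sqrt\epsilon$, where there is no corresponding $p$, put $w_k(T,x)=v^a(x)-V(x)$. The path in Theorem \ref{jerk} is
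\begin{equation}\label{coords}
Y_{a,j}(s)=\frac1{\delta\eta^j}\int_0^\infty\omega_j(x)\,w_k(s/\eta,x)\,dx .
\end{equation}
It is continuous in $(a,s)$ and starts at $\mathbf Y^a$. Also $Q_a(s)=w_k(s/\eta,0)/\delta$.

Fix $L>1$ with $\Phi'(V(L-1))<-3/4$, and put $R_1=3+3R\sum_j(1+\norm{\varphi_j})$. Then $\norm{v^a-V}\le R_1\delta/3$. Call a time $t_*$ \emph{good} if
\[
|w(p)|\le R_1\delta\quad\text{for all }p\in[0,t_*]^2\text{ with }x(p)\le L .
\]
Equation \eqref{pde} is not accurate at lags of order $1/\epsilon$, so large lags need a separate bound.

\begin{lemma}\label{far}
There is a $C_1$, independent of $\varsigma$ and $\eta$, such that for all small $\eta$ and then all large $k$ the following holds. For every admissible pair, every $a$ and every good $t_*$,
\[
-C_1\delta-\epsilon e^{x(p)/4}\le w(p)\le C_1\delta\qquad\text{on }[0,t_*]^2 .
\]
\end{lemma}

\begin{lemma}\label{compact}
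Fix a small $\eta$. Take any sequence $k\to\infty$, with admissible pairs, parameters $a_k\to a$, and good times $t_k$ such that $\epsilon_kt_k\to T_*\in[0,\infty]$. Along a subsequence, $w_k(\epsilon_kt_k+T,x)$ converges locally uniformly, for $-T_*\le T\le0$, to a function $w$ with $|w|\le C_1\delta$. The even extension of $V+w$ is a mild solution of \eqref{pde}. If $T_*<\infty$, it equals $v^a$ at time $-T_*$.
\end{lemma}

\subsection{The Return Map}

Take $\beta=1$, and use the linear coordinates
\[
X_3=\frac{Y+Y''}{1+\alpha^2},\qquad X_1=Y-X_3,\qquad X_2=Y'+\alpha X_3 .
\]
Given $D>1$, write $(X_1,X_2)=(D+\varrho)(-\cos\phi,\sin\phi)$, with $\phi$ taken modulo $2\pi$.

\begin{lemma}\label{return}
Let $f:\R\to[0,1]$ be continuous and $0<\rho_1<1/10$. There are $\alpha$, $D$ and a Lipschitz $H$ with the following property. Start a solution in
\[
\mathcal B=\{-\tfrac12\le\varrho\le\tfrac32,\ |\phi|\le\rho_1,\ |X_3|\le\rho_1\},
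\]
run it for time $2\pi-\phi$, and put $m=\max Y-D$. Then $|m-\varrho|\le2\rho_1$, and $Y(s)\le D-3$ whenever $|s-\pi|\ge1/2$. The final state $(\tilde\varrho,\tilde\phi,\tilde X_3)$ satisfies
\[
|\tilde\varrho-f(m)|\le3\rho_1,\qquad |\tilde\phi|\le\rho_1/2,\qquad |\tilde X_3|\le\rho_1/2 .
\]
\end{lemma}

\section{Proofs}

Section \ref{s1} constructs the activation and Section \ref{s2} analyzes the equilibrium. Section \ref{s3} proves Theorem \ref{jerk}, and Section \ref{s4} proves Theorem \ref{main}.

\subsection{Construction of the Activation}\label{s1}

\begin{proof}[Proof of Lemma \ref{realize}]
Choose $\zeta_i$ in the open first quadrant of $\mathbb C$ with $|\zeta_i|^2=K_i$ and $\re\zeta_i^2=K_i\theta_i$. Put $e_\zeta(x)=\exp(\sqrt k\,\zeta x-k(\re\zeta)^2)$, and define the real even function
\[
\psi=\sqrt{bk}\;e_0+\sum_{i=1}^2\frac{\sqrt{A_i}}2\big(e_{\zeta_i}+e_{\bar\zeta_i}+e_{-\zeta_i}+e_{-\bar\zeta_i}\big).
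\]
The Gaussian moment generating function gives, on $\mathcal O_k$,
\begin{align*}
\E[e_\zeta(Z)e_{\bar\zeta}(Z')]&=\exp\big(|\zeta|^2v+\tfrac12\zeta^2y+\tfrac12\bar\zeta^2y'\big),\\
\big|\E[e_\zeta(Z)e_{\zeta'}(Z')]\big|&\le C\exp\big(-\tfrac k2(|\zeta|^2+|\zeta'|^2)+(k+v)\re\zeta\zeta'\big).
\end{align*}
The last exponent is affine in $v$, and equals $-\frac k2|\zeta'-\bar\zeta|^2$ at $v=0$. Also $v\le1$ on $\mathcal O_k$. So for $v\ge-k$, all terms with $\zeta'\ne\bar\zeta$ are exponentially small in $k$, together with their $v$-derivatives. Up to such errors, $\E[\psi(Z)\psi(Z')]$ equals $bk$ plus the sum over $i$ in the definition of $\bar F$.

The cosines in that sum lie in $[0,1]$. Moreover $\E[\psi(Z)\psi(Z')]$ is even in $k+v$, so its $v$-derivative changes sign under reflection about $v=-k$. Hence, on all of $\mathcal O_k$,\[
-C\le\partial_v\E[\psi(Z)\psi(Z')]\le\partial_vF(v,\bar y)+b+o(1).
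\]

Since $\E[(2j+1)Z^{2j}]=(2j+1)!!\,(1+y/k)^j$, there is an odd polynomial $\pi_k$ with $\E\pi_k'(Z)=h(y)-bk$. Put
\[
\lambda^\circ(x)=x+\sqrt{\epsilon/k}\;\psi(x)+\frac{\epsilon}{2k}\pi_k(x).
\]
By parity and Gaussian integration by parts, the function $F_k$ computed from $\lambda^\circ$ is
\[
\E[\psi(Z)\psi(Z')]+\Big(\frac{h(y)+h(y')}2-bk\Big)\Big(1+\frac vk\Big)+O_k(\epsilon).
\]
The error has $v$-derivative $O_k(\epsilon)$, because differentiating in the covariance amounts to differentiating both factors inside the expectation. Also $\E(\lambda^\circ)'(Z)=1+\epsilon(h(y)-bk)/(2k)$. Thus $\lambda^\circ$ satisfies (i)--(iii) once $\epsilon$ is small enough in terms of $k$.

It remains to localize. Let $\Xi$ be a smooth cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For small $r_0$, the function
\[
\hat\lambda(x)=\tanh x+\Xi(x/r_0)(x-\tanh x)
\]
has positive derivative, equals $x$ near zero, and is within $O(r_0)$ of $\tanh$ in $\mathcal C^2$. Fix $r_0$ so that it satisfies \eqref{near} with $\rho/2$. With $r=1/\log(1/\epsilon)$ and $\Lambda=(\log(1/\epsilon))^{2/3}$, define
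\[
\lambda_{*,k}(x)=\hat\lambda(x)+\Xi\Big(\frac x{r\Lambda}\Big)\big(r\lambda^\circ(x/r)-x\big).
\]
As $\epsilon\to0$ with $k$ fixed, the support of the added term shrinks to zero, and its $\mathcal C^2$ norm is at most $C_kr^{-1}\sqrt\epsilon\,e^{C_k\Lambda}\to0$. So $\lambda_{*,k}$ is strictly increasing and satisfies \eqref{near}.

On $|x|\le\Lambda$, the functions $\lambda_k$ and $\lambda^\circ$ differ by at most $\epsilon^2$, as do their derivatives. Elsewhere all four are bounded by $C_ke^{C_k|x|}$, so that region contributes less than any power of $\epsilon$ to the Gaussian expectations. Hence (i)--(iii) hold for $\lambda_k$ if $\epsilon_k$ is small enough.
\end{proof}

\subsection{The Equilibrium and Its Spectrum}\label{s2}

\begin{proof}[Proof of Lemma \ref{triple}]
We compute the spectrum explicitly in the limit $K\to\infty$, and then perturb.

\emph{Step 1: the profile.} As $K\to\infty$, the convex function $\Phi$ tends to $\gamma+2v+2v^2$, uniformly on $[-1,0]$ and in $\mathcal C^2$ on compact subsets of $[-1,0)$. For $\gamma=3/8$ the limit has zeros $-3/4$ and $-1/4$, and its integral over $[-3/4,0]$ vanishes. Let $v_\infty$ be the smaller zero of $\Phi$. The integral $\int_{v_\infty}^0\Phi$ has $\gamma$-derivative $|v_\infty|$, so it vanishes for some $\gamma=3/8+o(1)$.

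For this $\gamma$, the energy identity $V'^2=2\int_V^0\Phi$ shows that $V$ decreases from $0$ to $v_\infty$. Furthermore $M:=-\Phi'(v_\infty)\to1$, and $V\to-\frac34\tanh^2(x/2)$ uniformly, with $V-v_\infty\le Ce^{-x/2}$ uniformly in $K$. This proves (i).

We have $V(x)\le-x^2/C$ on $[0,1]$, and $KV(x/\sqrt K)\to-3x^2/16$. Therefore, on $[0,\infty)$,
\begin{equation}\label{glim}
g_1\to3\operatorname{sech}^2(x/2),\qquad g_2(x)\,dx\to\text{the unit mass at }0 .
\end{equation}
More precisely, $g_i(\infty)\to0$. After subtracting these constants, the first convergence holds in $L^1$ and the second is weak convergence of finite measures.

\emph{Step 2: the characteristic function.} For $\re\mu>-1/2$, put $\kappa=\sqrt{\mu+M}$. Let $\chi_\mu$ solve $\chi''=(\mu-\Phi'(V))\chi$ on $[0,\infty)$, normalized as
\begin{gather*}
\chi_\mu(x)=(2\kappa+1)(2\kappa+2)(2\kappa+3)\,e^{-\kappa x}n(x),\\
n(x)=1-\int_x^\infty\frac{1-e^{-2\kappa(x'-x)}}{2\kappa}\big(\Phi'(V(x'))+M\big)n(x')\,dx' .
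\end{gather*}
This Volterra equation has a unique bounded solution, analytic in $\mu$. Define
\[
I_i(\mu)=\int_0^\infty\chi_\mu g_i\,dx,\qquad \mathcal D(\mu)=(\mu-p_0)I_0-p_1I_1-p_2I_2,
\]
where $(p_0,p_1,p_2)=(\theta_0-1,\theta_1+1,\theta_2+1)$. Suppose that $(\mu-\mathcal A_\theta)w=\tilde w$. Multiplying by $\chi_\mu$ and integrating by parts, with $w'(0)=0$ and $-\chi_\mu'(0)=\int_0^\infty(\mu-\Phi'(V))\chi_\mu$, gives
\begin{equation}\label{res}
\mathcal D(\mu)\,w(0)=\int_0^\infty\chi_\mu\tilde w\,dx .
\end{equation}

The operator $\mathcal A_\theta$ is a bounded, relatively compact perturbation of $\partial_x^2-M$. It therefore generates an analytic semigroup, and its spectrum in $\re\mu>-1/2$ consists of isolated eigenvalues of finite multiplicity. An eigenfunction has $w(0)\ne0$, since otherwise it solves a homogeneous second-order equation with zero initial data. So each eigenspace is one-dimensional, and by \eqref{res} each eigenvalue is a zero of $\mathcal D$.

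These eigenvalues are bounded uniformly in $K$, for bounded $\theta$. Indeed, for $\re\mu>-1/2$ and $|\mu|\ge1$, the kernel of $(\mu-\partial_x^2)^{-1}$ is $O(|\mu|^{-1/2})$ in both $L^1$ and $L^\infty$, while the $g_i$ are bounded in $L^1+L^\infty$. An eigenfunction thus satisfies $\norm w\le C|\mu|^{-1/2}\norm w$.

\emph{Step 3: the limit $K=\infty$.} The Volterra kernel is bounded by $C\min(1,x'-x)$, so by \eqref{glim} the contribution of $g_2$ to $n$ vanishes uniformly. Hence $\chi_\mu$ converges to the classical decaying solution for the potential $3\operatorname{sech}^2(x/2)$. With $\kappa=\sqrt{1+\mu}$ and $\mathsf t=\tanh(x/2)$, it is
\[
e^{-\kappa x}\big(8\kappa\mu+(24\kappa^2-9)\mathsf t+30\kappa\mathsf t^2+15\mathsf t^3\big),
\]
as can be checked by substitution. Put
\[
\mathcal T(\mu)=\frac12\int_0^\infty e^{-\kappa x}\,\mathsf t\,dx=\int_0^\infty\frac{1}{\mu+1+u^2}\,\frac{u\,du}{\sinh\pi u} .
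\]
The second form follows from $\mathsf t=2\int_0^\infty\sin(ux)/\sinh(\pi u)\,du$. The first gives
\[
\mathcal T(0)=\log2-\tfrac12,\qquad \mathcal T'(0)=\tfrac14-\tfrac{\pi^2}{24}.
\]
Integration by parts shows that $\frac12\int_0^\infty e^{-\kappa x}\mathsf t^2dx=1/(2\kappa)-2\kappa\mathcal T$ and $\frac12\int_0^\infty e^{-\kappa x}\mathsf t^3dx=(1+2\kappa^2)\mathcal T-\frac12$. So the $I_i$ converge, locally uniformly in $\mu$, to
\[
I_0=15+8\mu-12\mu\mathcal T,\qquad I_1=\tfrac{45}2+27\mu-12\mu(1+\mu)\mathcal T,\qquad I_2=8\kappa\mu .
\]
Here $I_1$ is obtained from $-\chi_\mu'(0)=(1+\mu)I_0-I_1$ and $-\chi_\mu'(0)=8\mu^2-4\mu-\frac{15}2$.

For these limits, $\mathcal D(0)=0$ holds exactly when $p_0=-3p_1/2$. In that case
\begin{equation}\label{Dmu}
\mathcal D(\mu)/\mu=15(1-p_1)+8\mu-6\big(p_1+2(1-p_1)\mu\big)\mathcal T(\mu)-8p_2\kappa .
\end{equation}
The right side and its derivative both vanish at $\mu=0$ exactly when
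\begin{equation}\label{params}
p_1=\frac{24\log2-13}{30\log2+\pi^2/2-3}\in(0.15,0.17),\qquad
p_2=\frac{15-(12+6\log2)p_1}{8}\in(1.5,1.6).
\end{equation}
Both lie in $(0,2)$, as is required for $|\theta_1|,|\theta_2|<1$.

With these values, \eqref{Dmu} equals its own second-order Taylor remainder. Since $\kappa=1+\mu/2-\mu^2/(2(1+\kappa)^2)$, we obtain
\[
\frac{\mathcal D(\mu)}{\mu^3}=\frac{4p_2}{(1+\kappa)^2}
+6\int_0^\infty\frac{2(1-p_1)(1+u^2)-p_1}{(1+u^2)^2(\mu+1+u^2)}\,\frac{u\,du}{\sinh\pi u}.
\]
Both terms have positive real part when $\re\mu>-1$, because $|\arg\kappa|<\pi/4$ and $p_1<2/3$. So the zero at the origin has order exactly three, and there are no others.

\emph{Step 4: finite $K$.} The conditions $\mathcal D(0)=\mathcal D'(0)=\mathcal D''(0)=0$ form a linear system for $(p_0,p_1,p_2)$, with matrix $(I_i^{(j)}(0))_{0\le i,j\le2}$. Step 3 shows that the limiting system has a unique solution. Hence for large $K$ the matrix is invertible and the solution is close to the limiting one. This defines $\theta^*$. By Hurwitz's theorem and the bound in Step 2, for large $K$ the zero at the origin has order exactly three, and $\mathcal A$ has no other spectrum in $\re\mu\ge-1/4$.

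By \eqref{res}, the functional $\tilde w\mapsto((\mu-\mathcal A)^{-1}\tilde w)(0)$ has a pole of order three at the origin. The leading Laurent coefficient of the resolvent takes values in the eigenspace, on which evaluation at $0$ is injective. So the resolvent also has a pole of order three, and there is a single Jordan block of size three. The standard spectral decomposition of analytic semigroups \cite[Section 1.5]{Henry} now gives (ii).

Finally, \eqref{res} shows that
\[
\frac1{\mathcal D(\mu)}\int_0^\infty\chi_\mu\tilde w\,dx=\sum_{j=0}^2\frac{\ell_j(\tilde w)}{\mu^{j+1}}+O(1).
\]
Cauchy's formula gives the kernels $\omega_j$ and their decay. The matrix $(\ell_j(g_i))$ is the product of $(I_i^{(j)}(0))$ and an invertible triangular matrix. Also $\ell_2(g_0)$ is a nonzero multiple of $I_0(0)$, which is close to $15$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{fourier}]
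We use Fourier rearrangement, as in \cite{LenS}. The function $U=V-v_\infty$ solves $-U''+MU=G'(U)$. Here $G(u)=\sum_{j\ge3}G_ju^j$ is entire with all $G_j>0$, since $\Phi$ is an affine function plus increasing exponentials. Put
\[
\mathcal E(u)=\int_\R\big(\tfrac12u'^2+\tfrac M2u^2-G(u)\big)dx .
\]
If $u\in H^1(\R)$ and $u(0)=\norm u=U(0)$, then
\[
\mathcal E(u)\ge\int_\R|u'|\sqrt{Mu^2-2G(|u|)}\,dx\ge2\int_0^{U(0)}\sqrt{Ms^2-2G(s)}\,ds=\mathcal E(U).
\]
Also $\mathcal E(cU)$ is strictly increasing in $c\in[0,1]$, since its derivative is $\int U(cG'(U)-G'(cU))$.

Let $U^\sharp$ have Fourier transform $|\hat U|$, and put $c=U(0)/U^\sharp(0)\le1$. Passing from $U$ to $U^\sharp$ preserves the quadratic terms of $\mathcal E$. It does not decrease $\int U^j$, which is a $j$-fold convolution of Fourier transforms evaluated at zero. So
\[
\mathcal E(U)\le\mathcal E(cU^\sharp)\le\mathcal E(cU).
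\]
This forces $c=1$, and hence $\hat U\ge0$. The equation for $U$ now gives $(\omega^2+M)\hat U(\omega)\ge C^{-1}(\hat U*\hat U)(\omega)$. Since $\hat U>0$ near zero, it is positive everywhere.
\end{proof}

\subsection{The Diffusive Limit and the Third-Order Equation}\label{s3}

In this section $o(1)$ refers to $k\to\infty$ with $\eta$ fixed. It is uniform over admissible pairs, over $a$ and over good times. Recall that $k\le\log(1/\epsilon)$. Put $t_\epsilon=3\log(1/\epsilon)$, and call $\{\min(t,t')<t_\epsilon\}$ the \emph{boundary strip}.

\begin{proof}[Proof of Lemma \ref{far}]
Up to a good time we have $|v(t,t)|\le R_1\delta\le1/K_2$, so Lemma \ref{realize} applies throughout $[0,t_*]^2$.

\emph{Step 1: the boundary strip.} By \eqref{edge}, $\Gamma(0,t)=e^{\Theta_t-t}\,\E u_{\mathsf N}$, where $\mathsf N$ is Poisson with mean $\Theta_t\in[(1-b\epsilon)t,t]$. The function $v^a$ is bounded and Lipschitz. Hence
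\[
v(0,t)=v^a(\sqrt\epsilon\,t)+o(1)\qquad\text{for }t\le2\epsilon^{-3/4}.
\]
For larger $t$ the same holds with $\le$ in place of $=$. This is because $0\le u_n\le1+v^a(\sqrt\epsilon\,n)/k$ and $v^a$ has a limit at infinity.

Next, $u_0-u_1=O(\sqrt\epsilon)$. So Lemma \ref{realize}(iii) and \eqref{short} in the Appendix give $\norm{z_t-z_0}_2\le Ct_\epsilon\epsilon^{1/4}=o(1/k)$ for $t\le\min(t_\epsilon,t_*)$. By the Cauchy--Schwarz inequality, in the boundary strip
\begin{equation}\label{strip}
v(p)\le v^a(x(p))+o(1),\qquad\text{with equality up to }o(1)\text{ if }x(p)\le\epsilon^{-1/4}.
\end{equation}

\emph{Step 2: a mean value property.} Let $\mathsf E$ be a pair of independent exponential variables of rate one, each conditioned to be at most $t_\epsilon$. Outside the strip, the boundary terms in \eqref{corr}, the noise term, and the effect of this conditioning are all $O(\epsilon^3)$. Therefore
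\begin{equation}\label{mv}
v(p)=\E\big[v(p-\mathsf E)+\epsilon F_k(p-\mathsf E)\big]+o(\epsilon).
\end{equation}
One step changes $\sqrt\epsilon(t-t')$ by a symmetric variable of variance $2\epsilon+o(\epsilon)$ and of modulus less than $1$. By Taylor's formula, $V(x(p))$ satisfies \eqref{mv} with $\Phi(V)$ in place of $F_k$.

\emph{Step 3: comparison.} By the choice of $L$, the convexity of $F$ in $v$, and Lemma \ref{realize}(ii), there is an $\eta_0>0$, independent of small $\eta$, such that
\[
0\le\partial_v(v+\epsilon F_k)\le1-\epsilon/2\qquad\text{for }v\le V(L-1)+\eta_0,\quad|y|,|y'|\le\eta_0 .
\]
By Lemma \ref{realize}(i), $|F_k(V(x),y,y')-\Phi(V(x))|\le C_2\delta$ for $x\ge L-1$ and $|y|,|y'|\le R_1\delta$, with $C_2$ independent of $\varsigma$ and of small $\eta$. Take $C_1=2R_1+4C_2$, and take $\eta$ so small that $C_1\delta\le\eta_0$.

Suppose that one of the two claimed bounds, read as a strict inequality, fails. Choose a point $p$ of failure with $t+t'$ minimal. By goodness, $x(p)>L$. By \eqref{strip}, $p$ is not in the strip; for the lower bound when $x(p)>\epsilon^{-1/4}$, use $|w|\le Ck$. Both bounds hold at $p-\mathsf E$. Subtracting the two mean value identities gives
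\begin{align*}
w(p)&\le(1-\epsilon/2)\,\E[w(p-\mathsf E)_+]+\epsilon C_2\delta+o(\epsilon),\\
-w(p)&\le(1-\epsilon/2)\,\E[w(p-\mathsf E)_-]+\epsilon C_2\delta+o(\epsilon).
\end{align*}
Also $\E e^{x(p-\mathsf E)/4}\le(1+\epsilon/8)e^{x(p)/4}$. So both bounds hold strictly at $p$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{compact}]
Let $(p_i)$ be the random walk with $p_0=p$ and independent steps distributed as $-\mathsf E$. Let $\iota$ be its entrance time into the boundary strip. Iterating \eqref{mv}, for $n=O(1/\epsilon)$,
\begin{equation}\label{walk}
v(p)=\E\Big[v(p_{n\wedge\iota})+\epsilon\sum_{i=1}^{n\wedge\iota}F_k(p_i)\Big]+o(1).
\end{equation}
By Lemmas \ref{realize} and \ref{far}, $|v|+|F_k|\le C(1+\epsilon e^{x/4})$ on $[0,t_k]^2$. If $x(p)$ stays bounded, then $\E e^{x(p_{i\wedge\iota})/4}\le C$ for $i\le n$. So in \eqref{walk} we may treat $v$ and $F_k$ as bounded, at a cost of $o(1)$.

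We now prove asymptotic equicontinuity. Fix $\vartheta\in(0,1)$, and consider points of $[0,t_k]^2$ with $x$ bounded.
\begin{enumerate}
\item[(a)] Suppose that $T(p)\le2\vartheta$. With probability $1-o(1)$, the walk enters the strip within $3\vartheta/\epsilon$ steps. By \eqref{strip} and \eqref{walk}, $|v(p)-v^a(x(p))|\le C\sqrt\vartheta+o(1)$.
\item[(b)] Suppose that $|p-p'|\le\vartheta/\sqrt\epsilon$. Then $|v(p)-v(p')|\le C\sqrt\vartheta+o(1)$. This follows from (a) unless $T(p),T(p')\ge\vartheta$. In that case take $n=\lfloor\vartheta/(2\epsilon)\rfloor$. With probability $1-o(1)$ neither walk reaches the strip. Up to $o(1)$ in total variation, their displacements are pairs of independent Gamma variables, whose densities are unimodal and bounded by $C/\sqrt n$. So the laws of $p_n$ and $p'_n$ are within $C|p-p'|/\sqrt n+o(1)$ in total variation.
\item[(c)] Suppose that $p'=p-(n,n)$ with $n\le\vartheta/\epsilon$. Then $|v(p)-v(p')|\le C\vartheta^{1/4}+o(1)$. This follows from (a) if $T(p')\le\vartheta$. Otherwise combine \eqref{walk} and (b) with $\E|p_n-p'|\le C\sqrt{\vartheta/\epsilon}$.
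\end{enumerate}
The Arzel\`a--Ascoli argument yields a continuous, locally uniform subsequential limit. By (a) it has the stated initial value, and by Lemma \ref{far} it satisfies the stated bound.

In the coordinates $(T,\sqrt\epsilon(t-t'))$, the walk converges to the process with generator $\partial_x^2-\partial_T$. For bounded $x$ we have $\epsilon|t-t'|\to0$, so $v(t,t)$ and $v(t',t')$ have the same limit. Since $\bar F(v,y,y)=F(v,y)$, the limit of \eqref{walk} is Duhamel's formula for \eqref{pde}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{jerk}]
First consider a limit $w$ from Lemma \ref{compact}. As a bounded mild solution, it is a continuous path in $\mathcal X$. Put $y(T)=w(T,0)$ and $Y_j=\ell_j(w)/(\delta\eta^j)$, and suppose that $|\mathbf Y|\le R$ throughout. In the following estimates the constants are independent of $\varsigma$, $\eta$ and the length of the time interval.

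Taylor's formula gives
\[
\partial_Tw=\mathcal Aw+y\,g+\frac{\delta\eta^3H(y/\delta)}{\ell_2(g_0)}\,g_0+O(\delta^2).
\]
The terms after $\mathcal Aw$ are $O(\eta\delta)$. If $T_*<\infty$, then $(1-\Pi)w$ is initially $O(\varsigma\delta)$. Apply Duhamel's formula and Lemma \ref{triple}(ii), starting from the initial time or from $-\infty$. This gives $\norm{(1-\Pi)w}\le C(\varsigma+\eta)\delta$. Since $\Pi w=\delta\sum_j\eta^jY_j\varphi_j$ and $(\Pi w)(0)=\delta Y_0$, for small $\varsigma$ and $\eta$ we have
\begin{equation}\label{improve}
\norm w\le R_1\delta/3,\qquad |y/\delta-Y_0|\le C(\varsigma+\eta).
\end{equation}
Next apply $\ell_j$ to the equation for $w$. We use \eqref{unfold}, $\delta=\eta^4$, and the identities $\ell_0\mathcal A=\ell_1$, $\ell_1\mathcal A=\ell_2$, $\ell_2\mathcal A=0$. In the time $s=\eta T$, the result is
\begin{equation}\label{ode}
\big|d\mathbf Y/ds-\mathbf B(\mathbf Y)\big|\le C(\varsigma+\eta).
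\end{equation}
Fix $\varsigma$ and then $\eta$ so small that all the above holds and $C(\varsigma+\eta)(1+S)\le\rho/2$.

We claim that the following holds for all large $k$, all admissible pairs and all $a$. If $\tau s$ is good and $|\mathbf Y_a|\le R$ on $[0,s]$, then \eqref{pseudo} holds, and
\begin{equation}\label{boot}
|w(p)|\le R_1\delta/2\qquad\text{whenever }\max(t,t')=\tau s\text{ and }x(p)\le L .
\end{equation}
If not, apply Lemma \ref{compact} to a sequence of counterexamples. By Lemma \ref{far} and the decay of the $\omega_j$, the coordinates \eqref{coords} converge locally uniformly to those of the limit. The limit therefore satisfies \eqref{improve} and \eqref{ode}. These imply \eqref{pseudo} and \eqref{boot} far along the subsequence, a contradiction.

Fix such a $k$. Time zero is good, and goodness is a closed condition. By \eqref{boot} and continuity, it cannot be lost while $|\mathbf Y_a|\le R$. This proves the theorem.
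\end{proof}

\subsection{Peaks of the Population Variance}\label{s4}

\begin{proof}[Proof of Lemma \ref{return}]
The idea is to leave a harmonic oscillation free except near its peak, where it receives a kick that depends on the peak height.

For a function $\Upsilon$ vanishing on $(-\infty,-3]$, put
\[
\mathcal K(m)=\int_\R\Upsilon(m-s^2/2)\,ds .
\]
If $\Upsilon(u)=(u+3)_+^{j-1/2}$, then $\mathcal K(m)$ is a positive multiple of $(m+3)^j$. For $j\ge2$ these powers span a dense subspace of $\mathcal C([-1,2])$. Changing $\Upsilon$ on $[3,\infty)$ does not affect $\mathcal K$ there. So there is a bounded Lipschitz $\Upsilon$ with
\[
|\mathcal K(m)-m+f(m)|\le\rho_1\qquad\text{on }[-1,2].
\]
Choose $\alpha>0$ with $3e^{-3\alpha}\le\rho_1/2$. Put $\nu(Y)=\sqrt D\,\Upsilon(Y-D)$ and $H(Y)=(1+\alpha^2)\nu(Y)-\alpha Y$. The equation becomes
\[
X_1'=X_2-\nu,\qquad X_2'=-X_1+\alpha\nu,\qquad X_3'=-\alpha X_3+\nu,
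\]
with $Y=X_1+X_3$ and $Y'=X_2-\alpha X_3$. We let $D\to\infty$; all estimates are uniform on $\mathcal B$.

While $Y\le D-3$ the motion is free: the phase increases at unit speed, the radius is constant, and $X_3$ decays at rate $\alpha$. Let $s_*=\pi-\phi$ and $m_*=\varrho+e^{-\alpha s_*}X_3(0)$, so that $|m_*-\varrho|\le\rho_1$. The motion is free until the window $|s-s_*|\le4/\sqrt D$.

In the window $\int|\nu|=O(1)$. So $(X_1,X_2,X_3)$, and hence $Y'$, differ from their free values by $O(1)$, and $Y$ differs from its free value by $O(D^{-1/2})$. Thus
\[
Y(s_*+u/\sqrt D)-D=m_*-u^2/2+o(1)\quad\text{for }|u|\le4,
\qquad \int\nu\,ds=\mathcal K(m_*)+o(1).
\]
At the end of the window, $(X_1,X_2,X_3)$ differs from its free value by $(-1,\alpha,1)\mathcal K(m_*)+o(1)$. At that time $X_1=D+O(1)$ and $X_2=-4\sqrt D+O(1)$. So the radius has changed by $-\mathcal K(m_*)+o(1)$, the phase has been shifted by $O(1/D)$, and $|X_3|\le3$.

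From there the free motion has $Y<D-3$ up to the final time $s_*+\pi$, so it is the actual motion. We conclude that $m=m_*+o(1)$, $\tilde\varrho=\varrho-\mathcal K(m_*)+o(1)$, $\tilde\phi=o(1)$ and $|\tilde X_3|\le3e^{-3\alpha}$. The lemma follows for large $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{return} with a small $\rho_1$. Let $\mathbf Y^a$ be the state with $\varrho=a$ and $\phi=X_3=0$, which is affine in $a$. Take $S=7$, and choose $R$ so that solutions from $\mathcal B$ stay in the ball of radius $R-1$ up to time $S$. Apply Theorem \ref{jerk} with an accuracy $\rho_2\le\min(\rho,\rho_1)$.

Suppose that $|\mathbf Y_a|\le R$ on $[0,s_n]$ and $\mathbf Y_a(s_n)\in\mathcal B$, as is true for $s_0=0$. By \eqref{pseudo} and Gronwall's inequality, up to time $s_n+S$ the path $\mathbf Y_a$ stays within $C\rho_2$ of the exact solution started at $\mathbf Y_a(s_n)$. Here $C$ depends only on $\mathbf B$ and $S$. For small $\rho_2$ the path therefore cannot leave the ball of radius $R$. Define
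\[
s_{n+1}=s_n+2\pi-\phi(\mathbf Y_a(s_n)).
\]
The final states in Lemma \ref{return} lie in a compact subset of the interior of $\mathcal B$. So $\mathbf Y_a(s_{n+1})\in\mathcal B$ if $\rho_2$ is small, independently of $n$. The induction continues for all $n$, and each $s_n$ is continuous in $a$.

Replace $\bar q$ by $\bar q+D\Delta$, which subtracts $D$ from $Q_a$. Write $\varrho_n=\varrho(\mathbf Y_a(s_n))$, so that $\varrho_0=a$. For small $\rho_2$ and $\rho_1\le\rho$, Lemma \ref{return} gives (i). It also gives
\[
|m_n-\varrho_n|\le3\rho_1,\qquad |\varrho_{n+1}-f(m_n)|\le4\rho_1,
\]
where we have used the uniform continuity of $f$ on $[-1,2]$. Taking $\rho_1\le\rho/7$ proves (ii).
\end{proof}

\appendix
\section{The Finite-Time Limit}

\begin{proof}[Proof of Lemma \ref{lln}]
Take a probability space generated by two standard Gaussians $\xi^0,\xi^1$, a Brownian motion $W$, and an infinite standard Gaussian sequence, all independent. Its $L^2$ space is separable. So there is a linear isometry $\mathsf J$ from $L^2$ into the closed span of that sequence. Solve the Lipschitz equation in $L^2$
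\[
dz_t=\big(-z_t+\mathsf J\lambda(z_t)\big)dt+\sigma\,dW_t,\qquad z_0=\sqrt{1-a}\,P_0(\mathsf J)\xi^0+\sqrt a\,P_1(\mathsf J)\xi^1 .
\]
The solution is a centered Gaussian process, continuous in $(a,t)$ as an element of $L^2$. Taking the covariance of
\[
z_t-e^{-t}z_0=\int_0^te^{t_1-t}\big(\mathsf J\lambda(z_{t_1})\,dt_1+\sigma\,dW_{t_1}\big)
\]
gives \eqref{corr}.

The variables $\mathsf J^n\xi^i$ are orthonormal. By Gaussian integration by parts, $d_n(t)=\E[z_t\,\mathsf J^n\xi^i]$ satisfies $d_n'=-d_n+\E[\lambda'(z_t)]d_{n-1}$, with $d_{-1}=0$. Solving this triangular system gives \eqref{edge}.

For the convergence we use the following case of the master theorem of \cite{Yang}. Suppose that finitely many vectors are built from independent standard Gaussian vectors by multiplications by $\mathcal J_N$ and coordinatewise Lipschitz maps. Then their empirical second moments converge almost surely. The limits are computed by replacing the products $\mathcal J_N\mathbf h$ by centered jointly Gaussian variables, independent of the inputs, with covariances $\E[hh']$. This amounts to replacing $\mathcal J_N$ by $\mathsf J$.

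The theorem applies to any Euler discretization of \eqref{net}--\eqref{init}. The operator norm of $\mathcal J_N$ is at most $3$ with probability tending to one. On that event Gronwall's inequality bounds the discretization error in the norm $N^{-1/2}|\cdot|$, uniformly in $N$ and on bounded time intervals. Letting the step size tend to zero completes the proof.
\end{proof}

We finish with the short-time estimate used in Lemma \ref{far}. The process $\tilde z_t=z_t-z_0-\sigma W_t$ solves
\[
\tilde z'=(\mathsf J-1)\tilde z+(\mathsf J-1)(z_0+\sigma W)+\mathsf J(\lambda(z)-z).
\]
The operators $e^{t(\mathsf J-1)}$ are contractions, and $\norm{(\mathsf J-1)z_0}_2^2=2(u_0-u_1)$. Therefore
\begin{equation}\label{short}
\norm{z_t-z_0}_2\le\sigma\sqrt t\,(1+2t)+t\sqrt{2(u_0-u_1)}+t\sup_{t'\le t}\norm{\lambda(z_{t'})-z_{t'}}_2 .
\end{equation}

\begin{thebibliography}{99}

\bibitem{ACST} A. Arneodo, P. Coullet, E. Spiegel and C. Tresser. Asymptotic chaos. \emph{Physica D}, 14:327--347, 1985.

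\bibitem{AH} M. Arnese and K. Hu. Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics. arXiv:2604.05234, 2026.

\bibitem{BAG} G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. \emph{Probability Theory and Related Fields}, 102:455--509, 1995.

\bibitem{Clark} D. G. Clark. Lyapunov spectrum of random neural networks. arXiv:2610.12426, 2026.

\bibitem{Cop} W. A. Coppel. The solution of equations by iteration. \emph{Proceedings of the Cambridge Philosophical Society}, 51:41--43, 1955.

\bibitem{CS} A. Crisanti and H. Sompolinsky. Path integral approach to random neural networks. \emph{Physical Review E}, 98:062120, 2018.

\bibitem{DLZ} A. Dembo, E. Lubetzky and O. Zeitouni. Universality for Langevin-like spin glass dynamics. \emph{Annals of Applied Probability}, 31, 2021.

\bibitem{DS} A. Dembo and E. Subag. Dynamics for spherical spin glasses: disorder dependent initial conditions. \emph{Journal of Statistical Physics}, 181:465--514, 2020.

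\bibitem{FP} B. Fiedler and P. Pol\'a\v cik. Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. \emph{Proceedings of the Royal Society of Edinburgh A}, 115:167--192, 1990.

\bibitem{Gui} A. Guionnet. Averaged and quenched propagation of chaos for spin glass dynamics. \emph{Probability Theory and Related Fields}, 109:183--215, 1997.

\bibitem{Henry} D. Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Springer, 1981.

\bibitem{HT} G. Hermann and J. Touboul. Heterogeneous connections induce oscillations in large-scale networks. \emph{Physical Review Letters}, 109:018702, 2012.

\bibitem{KS} J. Kadmon and H. Sompolinsky. Transition to chaos in random neuronal networks. \emph{Physical Review X}, 5:041030, 2015.

\bibitem{LS} I. D. Landau and H. Sompolinsky. Coherent chaos in a recurrent neural network with structured connectivity. \emph{PLoS Computational Biology}, 14, 2018.

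\bibitem{LenS} E. Lenzmann and J. Sok. A sharp rearrangement principle in Fourier space and symmetry results for PDEs with arbitrary order. \emph{International Mathematics Research Notices}, 2021.

\bibitem{MSV} J. MacLaurin, M. Silverstein and P. Vilanova. Population level activity in large random neural networks. arXiv:2401.15272, 2024.

\bibitem{MCAM} C. Martorell, R. Calvo, A. Annibale and M. A. Mu\~noz. From chaos to synchrony in recurrent excitatory-inhibitory networks with target-specific inhibition. arXiv:2605.14916, 2026.

\bibitem{MO} F. Mastrogiuseppe and S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. \emph{Neuron}, 99:609--623, 2018.

\bibitem{Nord} A. B. Nordmark. Non-periodic motion caused by grazing incidence in an impact oscillator. \emph{Journal of Sound and Vibration}, 145:279--297, 1991.

\bibitem{SGH} J. Schuecker, S. Goedeke and M. Helias. Optimal sequence memory in driven random networks. \emph{Physical Review X}, 8:041029, 2018.

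\bibitem{SCS} H. Sompolinsky, A. Crisanti and H. J. Sommers. Chaos in random neural networks. \emph{Physical Review Letters}, 61:259--262, 1988.

\bibitem{Yang} G. Yang. Tensor programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\end{thebibliography}
\end{document}
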